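# Sharp Error Bounds and Convergence Rates for REAPER and Continuous Iteratively Reweighted Least Squares on Spanning Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The standard theory of the REAPER relaxation assumes that no two proper subspaces cover the data. We determine what remains true when the data merely span the space. The objective always grows at least like the fourth power of the distance to the solution set, and the exponent four is sharp. Growth is quadratic whenever the solution is not unique. We also give the exact combinatorial condition that guarantees uniqueness. On every spanning data set, the continuous iteratively reweighted least squares algorithm (CIRLS) converges to a minimizer at rate $k^{-1/2}$ if its smoothing parameter has a positive limit, and at rate $k^{-1/3}$ if the limit is zero. Both rates are attained.

## Keywords

Linear Models, Convex Relaxation, Iteratively Reweighted Least Squares, Error Bound, Convergence Rate

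## 1. Introduction

Principal component analysis fits a subspace by minimizing squared residuals, so a few outliers can spoil the fit. Unsquared residuals are more robust, but their minimization over subspaces is not convex. Let $\chi=\{x_1,\dots,x_N\}$ consist of nonzero points of $\mathbb R^D$, let $1\le d\le D-1$ be the target dimension, and put $m=D-d$. Lerman, McCoy, Tropp and Zhang [1] introduced the relaxation REAPER:

$$\min_{Q\in\mathcal F}\ \sum_i\|Qx_i\|,\qquad \mathcal F=\{Q:\ 0\preceq Q\preceq I,\ \operatorname{tr}Q=m\}. \tag{1}$$

Here $I-Q$ is the relaxed projector onto the fitted subspace.

They proved that iteratively reweighted least squares (IRLS) with a smoothing parameter $\delta>0$ converges, provided that $\chi$ is not contained in a union of two proper subspaces. Under the same hypothesis, and without the constraint $Q\preceq I$, Zhang and Lerman [2] proved uniqueness and linear convergence of smoothed IRLS. For the unsmoothed iteration, they identified the limit as a minimizer when none of its residuals vanishes.

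Several general results apply to related problems. Beck [3] obtained an $O(1/k)$ bound on objective values for smoothed IRLS. Bolte and Pauwels [4] proved convergence of semialgebraic majorization schemes, with rates that depend on an unspecified exponent. Garber and Fisher [5] proved linear rates on $\mathcal F$ under strict complementarity. Without such a condition, Sturm [6] showed that error bound exponents for semidefinite systems can deteriorate exponentially with the dimension. Recently, Lerman, Li, Maunu and Zhang [7] proved linear convergence of a nonconvex IRLS method with dynamic smoothing, under conditions on inliers and outliers.

Luo and Ye [8] remarked that the two-subspace hypothesis is costly to verify, and replaced it by $\operatorname{span}\chi=\mathbb R^D$. For their algorithm CIRLS, which uses the smoothing parameters $\delta+\eta^k$ with $\delta>0$, they showed that every limit point minimizes the smoothed objective. The discarded hypothesis was the source of strict convexity, and it is natural to ask what is lost with it.

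In this paper, we answer this question. The solution set turns out to be a simplex cut by a special matrix inequality. From this we derive a quartic error bound in every dimension (Theorem 1) and an exact condition for uniqueness (Theorem 2). We then prove convergence of the whole CIRLS sequence with explicit rates, also for $\delta=0$ (Theorem 3), and show that the exponents are sharp (Theorem 4).

Section 2 recalls the algorithm. Section 3 studies the solution set, and Section 4 proves convergence. Section 5 gives the worst-case examples, and Section 6 concludes.

## 2. The CIRLS Algorithm

Throughout, $\operatorname{span}\chi=\mathbb R^D$, $\delta\ge0$ and $0\le\eta<1$. If $\eta=0$, we read $\eta^k=0$ for all $k$. Norms are Euclidean or spectral, and $\langle\cdot,\cdot\rangle$ is the standard inner product. The positive constants $c,C$ may change from line to line. They depend on $\chi,d,\delta,\eta$, but not on $k$ or $Q$.

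The smoothed objective is

$$F_\delta(Q)=\sum_i\ \inf_{w>0,\ w\ge\delta}\ \frac12\Big(\frac{\|Qx_i\|^2}{w}+w\Big). \tag{2}$$

The infimum is attained at $w=\max\{\delta,\|Qx_i\|\}$ when this number is positive. Thus $F_0$ is the objective of (1), and $0\le F_{\delta'}-F_\delta\le N(\delta'-\delta)/2$ for $\delta'\ge\delta$. Let $S$ be the set of minimizers of $F_\delta$ on $\mathcal F$, and let $f=F_\delta-\min_{\mathcal F}F_\delta$.

For $w\in(0,\infty)^N$, put

$$M(w)=\sum_i\frac{x_ix_i^T}{w_i},\qquad Q(w)=\operatorname*{arg\,min}_{Q\in\mathcal F}\ \operatorname{tr}\big(QM(w)Q\big).$$

We study the algorithm of [8] without its stopping rule.

**Algorithm 1** (CIRLS)

> Set $Q_0=Q(1,\dots,1)$.
>
> For $k=0,1,2,\dots$, set $\delta_k=\delta+\eta^k$, $\ w_i^k=\max\{\delta_k,\|Q_kx_i\|\}$ and $Q_{k+1}=Q(w^k)$.

The choice $\eta=0$ gives IRLS. The formula for $Q(w)$ below is the water-filling solution of [1].

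**Lemma 1** *Let $M=M(w)$ and $Q=Q(w)$. Then $Q=\min(I,\theta M^{-1})\succ0$ for some $\theta>0$, where the minimum acts on eigenvalues. Put $u_i=Qx_i/w_i$. Then $G=\sum_iu_ix_i^T$ equals $\min(M,\theta I)$, and*

$$(\theta I-G)(I-Q)=0,\qquad \langle G,Q'-Q\rangle\ge0\quad\text{for all }Q'\in\mathcal F. \tag{3}$$

*The largest eigenvalue of $G$ is $\theta$, with multiplicity at least $d+1$. If the $w_i$ are bounded above, then $G\succeq cI$.*

*Proof.* Define $Q$ by the formula, with $\theta$ chosen so that $\operatorname{tr}Q=m$. Then $G=QM=\min(M,\theta I)$, and the first part of (3) follows. Hence $\langle G,Q'-Q\rangle=\langle\theta I-G,I-Q'\rangle\ge0$. This is the optimality condition of the strictly convex problem defining $Q(w)$.

The eigenvalues of $I-Q$ lie in $[0,1)$ and sum to $d$, so at least $d+1$ of them are nonzero. Finally, $M\succeq aI$ gives $m\le\theta D/a$, so $G\succeq(am/D)I$. ∎

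Since $Q_k\succ0$, the algorithm is well defined even when $\delta=\eta=0$.

## 3. Solution Set and Error Bound

We first compare $S$ with a polyhedron, as is usual in proofs of error bounds [9]. We use Hoffman's theorem [10]: the distance to a fixed nonempty polyhedron is at most a constant times the violation of its defining linear constraints.

**Lemma 2** *There are vectors $u_i$ with $\|u_i\|\le1$ such that $G=\sum_iu_ix_i^T$ is symmetric positive definite and the following holds. Put $\Lambda=\|G\|I-G$. Let $R_i=\{su_i:s\ge\delta\}$ if $\|u_i\|=1$, and $R_i=\{\delta u_i\}$ otherwise. For $Z\subseteq\{1,\dots,N\}$, let*

$$\mathcal P_Z=\{Q=Q^T:\ Qx_i\in R_i\ \forall i,\ \ Qx_i=0\ \forall i\in Z,\ \ \Lambda(I-Q)=0,\ \ \operatorname{tr}Q=m\}$$

*and $S_Z=\mathcal P_Z\cap\mathcal F$. Then $S=S_\emptyset$. If $\mathcal P_Z\ne\emptyset$, then for all $Q\in\mathcal F$,*

$$\operatorname{dist}(Q,\mathcal P_Z)\le C\Big(f(Q)^{1/2}+\sum_{i\in Z}\|Qx_i\|\Big). \tag{4}$$

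*Proof.* Let $\delta>0$, $Q_\star\in S$ and $w_i=\max\{\delta,\|Q_\star x_i\|\}$. The functions $F_\delta$ and $\frac12\operatorname{tr}(QM(w)Q)$ have the same gradient at $Q_\star$, so $Q_\star=Q(w)$. Lemma 1 gives vectors with

$$\|u_i\|\le1,\quad Q_\star x_i=\max\{\delta,\|Q_\star x_i\|\}u_i,\quad G\succeq cI,\quad \Lambda(I-Q_\star)=0.$$

This $c$ is uniform for $\delta\le1$. Taking a subsequential limit as $\delta\to0$ gives the same relations for $\delta=0$.

Now let $Q\in\mathcal F$ and $w_i=\max\{\delta,\|Qx_i\|\}$. Reading $0/0$ as $0$, we have

$$f(Q)=\sum_i\Big(\frac{\|Qx_i-w_iu_i\|^2}{2w_i}+\frac{(w_i-\delta)(1-\|u_i\|^2)}2\Big)+\langle\Lambda,I-Q\rangle. \tag{5}$$

Indeed, expanding the squares shows that the right side differs from $F_\delta(Q)$ by a constant, and it vanishes at $Q_\star$.

All terms in (5) are nonnegative, so $S=S_\emptyset$. They also give $\operatorname{dist}(Qx_i,R_i)\le Cf(Q)^{1/2}$ and $\|\Lambda(I-Q)\|^2\le\|\Lambda\|f(Q)$. Hoffman's theorem yields (4). ∎

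Next we show that $\mathcal P_Z$ is a simplex. The argument refines the use of parallel residuals in the uniqueness proof of [2].

**Lemma 3** *Every matrix in $\mathcal P_Z$ is positive semidefinite. Let $Q^\circ$ lie in the relative interior of $\mathcal P_Z$, and put $K=\ker Q^\circ$ and $B=(Q^\circ)^{1/2}$. There are mutually orthogonal nonzero orthoprojectors $E_1,\dots,E_q$ whose ranges sum to $K^\perp$, such that each $Bx_i$ lies in one of these ranges and*

$$\mathcal P_Z=\Big\{B\Big(\sum_jt_jE_j\Big)B:\ \ t_j\ge\tau_j\ (j\in J),\ \ t_j=\tau_j\ (j\notin J),\ \ \sum_jc_jt_j=m\Big\}. \tag{6}$$

*Here $J\subseteq\{1,\dots,q\}$, $\tau_j\ge0$ and $c_j=\operatorname{tr}(BE_jB)>0$.*

*Proof.* Let $Q\in\mathcal P_Z$, and write $Qx_i=s_iu_i$ with $s_i\ge0$. Then

$$QG=QG^T=\sum_is_iu_iu_i^T\succeq0.$$

Thus $Q$ commutes with $G\succ0$, and $Q\succeq0$. Since $Q^\circ$ is a relative interior point, $Q^\circ\succeq\varepsilon Q$ for some $\varepsilon>0$. Hence $K\subseteq\ker Q$.

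For $x_i\notin K$, write $Qx_i=t_i(Q)Q^\circ x_i$. Put two indices in the same group if their functions $t_i$ agree on $\mathcal P_Z$. Symmetry of $Q$ gives

$$(t_i(Q)-t_l(Q))\langle Bx_i,Bx_l\rangle=0.$$

So the vectors $Bx_i$ of different groups are orthogonal. Let $E_j$ project onto their span in group $j$, and let $t_j$ denote the common coefficient of that group. Then $Q=B(\sum_jt_jE_j)B$, because both sides agree on $\chi$.

Conversely, consider any matrix of this form. The conditions on $Qx_i$ hold automatically if $x_i\in K$. Otherwise they read $t_j=1$ or $t_j\ge\delta/\|Q^\circ x_i\|$. The condition $\Lambda(I-Q)=0$ is equivalent to $(Q-Q^\circ)\Lambda=0$, which says that $t_j=1$ whenever $E_jB\Lambda\ne0$. This proves (6). ∎

**Lemma 4** *If $S_Z\ne\emptyset$, then one of the following holds.*

(a) *$\operatorname{dist}(Q,S_Z)\le C\operatorname{dist}(Q,\mathcal P_Z)$ for all $Q\in\mathcal F$.*

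(b) *$S_Z$ is a single point, and $\operatorname{dist}(Q,S_Z)\le C\operatorname{dist}(Q,\mathcal P_Z)^{1/2}$ for all $Q\in\mathcal F$.*

*Proof.* We work on $K^\perp$, where $B$ is invertible. Use the coordinates $s_j=t_j-\tau_j$ for $j\in J$, and put

$$T(s)=\sum_{j\in J}s_jE_j,\qquad H=B^{-2}-\sum_{j=1}^q\tau_jE_j,\qquad \mathcal C=\{s\ge0:\ T(s)\preceq H\}.$$

Let $\phi(s)=\sum_{j\in J}c_js_j$ and $b=m-\sum_jc_j\tau_j$. Then $S_Z$ corresponds to $\{s\in\mathcal C:\phi(s)=b\}$. In particular $H\succeq0$.

Let $\varepsilon=\operatorname{dist}(Q,\mathcal P_Z)$. A nearest point of $\mathcal P_Z$ has coordinates $s\ge0$ with $\phi(s)=b$ and $T(s)\preceq H+C\varepsilon I$. If $E_j$ does not vanish on $\ker H$, testing this inequality on $\ker H$ gives $s_j\le C\varepsilon$. Replace these coordinates by zero. The remaining $E_j$ have their ranges in that of $H$, so the new vector $\tilde s$ satisfies $T(\tilde s)\preceq(1+C\varepsilon)H$. Therefore $s'=\tilde s/(1+C\varepsilon)$ satisfies

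$$s'\in\mathcal C,\qquad \|s-s'\|\le C\varepsilon,\qquad 0\le b-\phi(s')\le C\varepsilon.$$

Let $s^*$ maximize $\phi$ on $\mathcal C$. If $\phi(s^*)>b$, moving a distance $O(\varepsilon)$ from $s'$ towards $s^*$ reaches the level $\phi=b$. This gives (a).

Suppose that $\phi(s^*)=b$. Put $\kappa=\|H\|+1$, $X=H-T(s')$ and $Y=H-T(s^*)$. Since $0\preceq X,Y\preceq\kappa I$,

$$\sum_{j\in J}(s_j'-s_j^*)^2E_j=(X-Y)^2\preceq2X^2+2Y^2\preceq2\kappa(X+Y).$$

Hence the vector with coordinates $(s_j'+s_j^*)/2+(s_j'-s_j^*)^2/(4\kappa)$ belongs to $\mathcal C$. Its $\phi$-value is at most $b$, so

$$\sum_{j\in J}c_j(s_j'-s_j^*)^2\le2\kappa\,(b-\phi(s')).$$

This inequality holds for every $s'\in\mathcal C$, and it gives both assertions of (b). ∎

**Theorem 1** *For every spanning data set and every $\delta\ge0$,*

$$f(Q)\ge c\operatorname{dist}(Q,S)^4\qquad(Q\in\mathcal F). \tag{7}$$

*If the minimizer is not unique, or if $d=D-1$, then*

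$$f(Q)\ge c\operatorname{dist}(Q,S)^2\qquad(Q\in\mathcal F). \tag{8}$$

*Proof.* Combine (4) and Lemma 4 with $Z=\emptyset$. Nonuniqueness excludes case (b). If $d=D-1$, then $\mathcal P_\emptyset$ consists of positive semidefinite matrices of trace one, so $\mathcal P_\emptyset=S$. ∎

In particular, the bound $N\delta/2$ on the objective error in [1] [8] now controls the solution itself. Every minimizer of $F_\delta$ is within $O(\delta^{1/4})$ of a solution of (1) as $\delta\to0$.

We turn to uniqueness. A *splitting* of $\chi$ is a pair of proper subspaces $U_1,U_2$ such that $\chi\subseteq U_1\cup U_2$ and $U_1\cap U_2$ is spanned by data points. Its *order* is $\dim(U_1\cap U_2)$, which may be zero.

**Theorem 2** *Let $\ell=1$ if $\delta>0$, and $\ell=d$ if $\delta=0$. If $\chi$ has no splitting of order less than $\ell$, then the minimizer is unique and (8) holds. Otherwise, there are an invertible matrix $A$ and numbers $a_i>0$ such that the data $\{a_iAx_i\}$ have infinitely many minimizers.*

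*Proof.* Assume that there is no such splitting, and apply Lemma 3 with $Z=\emptyset$. We have $K\subseteq\ker Q_\star$, so $\dim K\le d$. For $\delta>0$ we have $Q_\star\succ0$, so $K=0$.

If $\dim K=d$, a matrix of $\mathcal P_\emptyset$ has trace $m$ and is supported on the $m$-dimensional space $K^\perp$. If it is at most $(1+\varepsilon)I$, it is therefore within $m\varepsilon$ of the orthoprojector onto $K^\perp$. Uniqueness and (8) follow from (4).

In the remaining case, $\dim K<\ell$. The space $K$ is spanned by data points. Indeed, $u_i\perp K$ for $x_i\notin K$, so any $z\in K$ orthogonal to all data points in $K$ satisfies $z^TGz=0$. If $q\ge2$, the preimages under $B$ of the ranges of $E_1$ and $E_2+\dots+E_q$ form a splitting with intersection $K$. Hence $q=1$. Then $\mathcal P_\emptyset$ is a point, and (4) gives (8).

For the converse, take a splitting with intersection $K$ of dimension less than $\ell$. Let $\Pi$ be the orthoprojector onto $K^\perp$, and put $\bar x_i=\Pi x_i$. After an invertible map preserving $K$ and $K^\perp$, we have $\sum_i\bar x_i\bar x_i^T=\Pi$. The contributions $\Pi_1,\Pi_2$ of the points in $U_1,U_2$ have nonzero complementary ranges in $K^\perp$. Since they sum to $\Pi$, they are mutually orthogonal orthoprojectors.

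For $x_i\notin K$, put $u_i=\bar x_i/\|\bar x_i\|$ and multiply $x_i$ by $\rho\|\bar x_i\|$, where $\rho>0$. These points then contribute $\rho\Pi+W$ to $\sum_iu_ix_i^T$, where $W\Pi=0$. The points in $K$ span $K$. After enlarging them sufficiently, we can choose their $u_i$ in the unit ball so that $\sum_iu_ix_i^T=\rho I$.

Thus $F_\delta\ge F_0\ge\rho m$ on $\mathcal F$. Every $Q=t_1\Pi_1+t_2\Pi_2$ of trace $m$, with $t_1,t_2$ near $m/(D-\dim K)\in(0,1)$, is feasible and has $F_0(Q)=\rho m$. If $\delta>0$, then $K=0$, and a large $\rho$ makes $F_\delta=F_0$ at these matrices. ∎

For $\delta>0$, the condition says that the matroid of $\chi$ is connected [11], and one Gaussian elimination checks it. Choose a basis from $\chi$, join two basis points if they occur together in the expansion of a data point, and test whether this graph is connected.

If every $D$ data points are independent, a splitting forces $N\le\dim U_1+\dim U_2-\dim(U_1\cap U_2)=D$. So $D+1$ points in general position suffice for all $d$ and $\delta$. The two-subspace hypothesis requires at least $2D-1$ points.

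## 4. Convergence of CIRLS Algorithm

Let $u_i^k=Q_{k+1}x_i/w_i^k$ and $G_k=\sum_iu_i^kx_i^T$. Put

$$e_k=F_{\delta_k}(Q_k)-\min_{\mathcal F}F_\delta+\eta^k,\qquad g_k=e_k-e_{k+1}.$$

The weights $w^k$ attain the infima in (2) for $F_{\delta_k}(Q_k)$ and are admissible for $F_{\delta_{k+1}}(Q_{k+1})$. Expanding the weighted squares and using (3), we obtain the descent inequality of [8] in the form

$$g_k\ge\frac12\sum_i\frac{\|(Q_{k+1}-Q_k)x_i\|^2}{w_i^k}+(1-\eta)\eta^k. \tag{9}$$

Consequently $g_k\to0$, and

$$\|Q_{k+1}-Q_k\|\le Cg_k^{1/2},\qquad f(Q_k)\le e_k\le f(Q_{k+1})+Cg_k. \tag{10}$$

We use two standard estimates of the Łojasiewicz method [12]. If $g_k\ge ce_k^{1+\alpha}$ for all large $k$, with $\alpha>0$, then $e_k=O(k^{-1/\alpha})$. Also, by concavity of $t^{1/4}$,

$$g_k\ge ce_k^{3/2}\quad\Longrightarrow\quad\|Q_{k+1}-Q_k\|\le C\big(e_k^{1/4}-e_{k+1}^{1/4}\big). \tag{11}$$

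The next three lemmas are needed only for $\delta=0$.

**Lemma 5** *If $\delta=0$, then $c\le\|u_i^k\|\le C$ for all $i$ and $k$.*

*Proof.* Write $w=w^k$ and $M=M(w)$, so that $u_i^k=G_kM^{-1}x_i/w_i$. The eigenvalues of $Q_{k+1}$ below one have a positive integer sum. Hence Lemma 1 gives

$$\|G_k\|\le\langle G_k,Q_{k+1}\rangle=\operatorname{tr}(Q_{k+1}MQ_{k+1})\le\operatorname{tr}(Q_kMQ_k)\le\sum_iw_i\le C.$$

Stewart [13] proved that, for a fixed matrix $X$ of full row rank, $(XWX^T)^{-1}XW$ is bounded uniformly over positive diagonal $W$. Thus $\|M^{-1}x_i\|\le Cw_i$, which gives the upper bound.

For the lower bound, choose a basis $\mathcal B$ from $\chi$ greedily in order of increasing $w_i$. Then $x_i=\sum_{j\in\mathcal B}\alpha_{ij}x_j$, where $\alpha_{ij}\ne0$ implies $w_j\le w_i$. Only finitely many coefficients can occur. Therefore $M\preceq C\sum_{j\in\mathcal B}x_jx_j^T/w_j$, and

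$$x_i^TM^{-1}x_i\ge c\sum_j\alpha_{ij}^2w_j\ge c\max\{w_j:\alpha_{ij}\ne0\}\ge cw_i.$$

The last step follows from $w_j\ge\delta_k$ and the triangle inequality for $\|Q_kx_i\|$. Since $G_k\succeq cI$, the lower bound follows. ∎

We must now exclude stalling at a nonoptimal point with vanishing residuals. Kuhn [14] did this for the Weiszfeld iteration by following one small residual. Here many residuals can vanish at different speeds, and we treat their scales in turn. For $\vartheta=0$, inequality (13) below is a form of the classical monotonicity of multiplicative algorithms in optimal design; see [15].

**Lemma 6** *If $\delta=0$, then $e_k\to0$.*

*Proof.* By (9), $F_0(Q_k)$ has a limit $\bar F$. We must show that $\bar F=\min_{\mathcal F}F_0$.

*Step 1: $G_k$ converges.* Take a subsequence along which $(Q_k,u^k,G_k)\to(\bar Q,u,\bar G)$. Put $Z=\{i:\bar Qx_i=0\}$ and $L=\operatorname{span}\{x_i:i\in Z\}$, so $\dim L\le d$. By (10), $u_i=\bar Qx_i/\|\bar Qx_i\|$ for $i\notin Z$. Passing to the limit in (3) gives

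$$\sum_i\langle u_i,Qx_i\rangle\ge\bar F\qquad(Q\in\mathcal F). \tag{12}$$

On $L^\perp$ we have $\bar G=\sum_{i\notin Z}u_ix_i^T$. On $L$ we have $\bar G=\|\bar G\|I$, by (3). The norm $\|\bar G\|$ is attained on $L^\perp$, because its eigenspace has dimension at least $d+1$. Thus $Z$ and $(u_i)_{i\notin Z}$ determine $\bar G$. In particular $\bar Q$ determines $\bar G$, so $G_{k+1}-G_k\to0$.

Substituting into (12) another limit point with the same $Z$ shows that it has the same $(u_i)_{i\notin Z}$. Hence the bounded sequence $G_k$ has finitely many limit points and vanishing increments. It converges to some $G_\infty$.

*Step 2: separation of scales.* A *configuration* is a subsequence along which $u^k\to u$, $u^{k+1}\to u'$, and all ratios $w_i^k/w_l^k$ and $\delta_k/w_i^k$ converge in $[0,\infty]$. Every subsequence contains a configuration. Two indices belong to the same *class* if their weight ratio has a finite positive limit. We order the classes from largest to smallest weights. Shifting the subsequence by one and refining it gives a *successor*, which has the same ordered classes by Lemma 5.

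Fix a class $\Gamma$, and divide all weights and $\delta_k$ by the weight at time $k$ of one member of $\Gamma$. For $i\in\Gamma$, the quantities $w_i^k,\delta_k,w_i^{k+1}$ then tend to

$$w_i>0,\qquad \vartheta\in[0,w_i],\qquad w_i'=\max\{\eta\vartheta,\ w_i\|u_i\|\}.$$

Only the last class can have $\vartheta>0$.

If $\sum_ih_ix_i^T=0$, then $\sum_iw_i^k\langle u_i^k,h_i\rangle=\sum_i\langle Q_{k+1}x_i,h_i\rangle=0$. Taking $h=v-u$ and passing to the limit gives:

(O) If $\sum_iv_ix_i^T=G_\infty$ and $v=u$ on the classes before $\Gamma$, then $\sum_\Gamma w_i\langle u_i,v_i\rangle=\sum_\Gamma w_i\|u_i\|^2$.

Call a class *steady* with *rate* $\lambda$ if $\|u_i\|=\lambda$ throughout it. Suppose that $\Gamma$ and all earlier classes are steady. Induction over these classes gives two facts.

(i) On these classes, $u$ is determined by the ordered partition. Indeed, given two such configurations that agree on earlier classes, apply (O) to the one with the larger rate and use equality in Cauchy–Schwarz. Thus only finitely many rates can occur in this way.

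(ii) If also $\vartheta=0$, then $u'=u$ on these classes. Indeed, $w'=\lambda w$ on each class. Applying (O) to the configuration and to its successor gives $\sum_\Gamma w_i\|u_i-u_i'\|^2=0$.

*Step 3: a monotone quantity.* Suppose that $\bar F>\min_{\mathcal F}F_0$. By (12), every configuration has $\max_i\|u_i\|>1$. We prove by induction on $p$ that, in every configuration, each class containing one of the $p$ largest weights is steady with rate at most one. For $p=N$ this is a contradiction.

Assume the claim for $p-1$. The classes it covers cannot include the last class, so they have $\vartheta=0$. Let $n=N-p+1$. Summing over the $n$ smallest weights at time $k$, put

$$W_k=\sum w_i^k,\qquad A_k=\sum w_i^k\|u_i^k\|^2.$$

Let $\gamma_k$ be the point nearest to $\eta^2$ in the interval $[A_k/W_k,\ A_k/(W_k-n\delta_k)]$, whose right endpoint may be infinite. Along a configuration, $\gamma_k\to\gamma=\lambda^2$ with $\lambda>0$, and $\gamma_{k+1}\to\gamma'$. Let $\Gamma$ be the class of the $p$-th largest weight. Call the configuration *exceptional* if $\lambda=\eta$ and $\Gamma$ has $\vartheta>0$.

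We claim that $\gamma'\ge\gamma$. We also claim that, outside the exceptional case, equality implies that $\Gamma$ is steady with rate $\lambda$ and that $w'=\lambda w$ on $\Gamma$.

If $\Gamma$ contains one of the $p-1$ largest weights, this follows from (ii). Otherwise, the scaled limits $W,A,W',A'$ of $W_k,A_k,W_{k+1},A_{k+1}$ are sums over $\Gamma$, and $n\vartheta=|\Gamma|\vartheta$. By (ii) and (O), $A=\sum_\Gamma w_i\langle u_i,u_i'\rangle$.

Put $y_i=w_i\|u_i\|$ and $\mu=\max\{\eta-\lambda,0\}\vartheta$. The number $w_i'$ uniquely minimizes $y_i^2/s+s$ over positive $s\ge\eta\vartheta$, and $s=\lambda w_i+\mu$ is admissible. So every term of

$$\Delta=\sum_\Gamma\Big(\frac{y_i^2}{\lambda w_i}+\lambda w_i+\mu-\frac{y_i^2}{w_i'}-w_i'\Big)$$

is nonnegative, and $\Delta=0$ forces $\mu=0$ and $w'=\lambda w$. Expanding $\sum_\Gamma w_i'\|u_i'-\lambda w_iu_i/w_i'\|^2\ge0$ gives $A'\ge2\lambda A-\lambda^2\sum_\Gamma y_i^2/w_i'$. Equivalently,

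$$A'-\lambda^2W'\ge\lambda(A-\lambda^2W)-\lambda^2n\mu+\lambda^2\Delta. \tag{13}$$

If $\lambda>\eta$, then $A=\lambda^2W$, and (13) gives $A'\ge\lambda^2(W'+\Delta)$. If $\lambda\le\eta$, then $A\ge\lambda^2(W-n\vartheta)$, and (13) gives $A'\ge\lambda^2(W'-n\eta\vartheta+\Delta)$. In both cases $\gamma'\ge\gamma$.

Outside the exceptional case, equality forces $\Delta=0$. Then $\lambda>\eta$ or $\vartheta=0$, so $w_i'=\lambda w_i>\eta\vartheta$ and $\|u_i\|=\lambda$. This proves the two claims.

*Step 4: completion of the induction.* By (i), equality $\gamma'=\gamma$ can occur only at finitely many values. If the bounded sequence $\gamma_k$ did not converge, there would be a level $t$ outside this finite set with $\gamma_k\ge t>\gamma_{k+1}$ infinitely often. A configuration taken from these times would have $\gamma=\gamma'=t$, which is impossible. Hence $\gamma_k$ converges, and equality holds in every configuration.

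Suppose that a configuration is exceptional. Then so are all its successors, and $\Phi=(A-\eta^2W)/\vartheta\le0$ in each of them. The class $\Gamma$ is last, so it contains an index with $\|u_i\|>1$. This index contributes

$$w_i(\|u_i\|-\eta)^2/\eta\ge\vartheta(1-\eta)^2/\eta$$

to $\Delta$. Dividing (13) by $\eta\vartheta$ shows that $\Phi$ increases by at least $(1-\eta)^2$ at each successor, a contradiction.

Therefore $\Gamma$ is always steady with rate $\lambda=\lim_k\sqrt{\gamma_k}$, and $W_{k+1}/W_k\to\lambda$. Since $W_k$ is bounded, $\lambda\le1$. This completes the induction. ∎

Let $\Sigma$ be the union of those sets $S_Z$ that are single points. It is finite.

**Lemma 7** *Let $\delta=0$. For all large $k$ there is $\hat Q_k\in S$ with $\|\hat Q_kx_i\|\le2\|Q_kx_i\|$ for all $i$, such that one of the following holds.*

(a) *$\|Q_k-\hat Q_k\|\le Cf(Q_k)^{1/2}$.*

(b) *$\hat Q_k\in\Sigma$ and $\|Q_k-\hat Q_k\|\le Cf(Q_k)^{1/4}$.*

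*Proof.* Otherwise there is a subsequence on which the assertion fails with constants tending to infinity. On it $f(Q_k)>0$. Refine it so that $Q_k\to\bar Q$ and each ratio $\|Q_kx_i\|/f(Q_k)^{1/2}$ is bounded or tends to infinity. Let $Z$ index the bounded ratios. Lemma 6 gives $\bar Q\in S_Z$, and (4) gives $\operatorname{dist}(Q_k,\mathcal P_Z)=O(f(Q_k)^{1/2})$.

In case (a) of Lemma 4, take a nearest point $\hat Q_k\in S_Z$. Its residuals vanish on $Z$, and off $Z$ they differ from $Q_kx_i$ by $o(\|Q_kx_i\|)$. In case (b), take $\hat Q_k=\bar Q\in\Sigma$ and use $Q_k\to\bar Q$. In either case the assertion eventually holds with a fixed constant, a contradiction. ∎

**Theorem 3** *For every spanning data set, every $\delta\ge0$ and every $0\le\eta<1$, the CIRLS iterates converge to a minimizer $Q_\infty$ of $F_\delta$.*

(a) *If $\delta>0$, then $\|Q_k-Q_\infty\|=O(k^{-1/2})$ and $f(Q_k)=O(k^{-2})$. Both errors decay geometrically if $\chi$ has no splitting of order zero, or the minimizer is not unique, or $d=D-1$.*

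(b) *If $\delta=0$, then $\|Q_k-Q_\infty\|=O(k^{-1/3})$ and $f(Q_k)=O(k^{-4/3})$.*

*Proof.* (a) By (9) and (10), $w_i^k$ differs from $\max\{\delta,\|Q_{k+1}x_i\|\}$ by at most $Cg_k^{1/2}$. Hence $\|\nabla F_\delta(Q_{k+1})-G_k\|\le Cg_k^{1/2}$. Convexity and (3) give

$$f(Q_{k+1})\le Cg_k^{1/2}\operatorname{dist}(Q_{k+1},S).$$

With (7) and (10), this yields $g_k\ge ce_k^{3/2}$. Thus $e_k=O(k^{-2})$. Summing (11) gives convergence, with $\|Q_k-Q_\infty\|\le Ce_k^{1/4}$.

In the three listed cases, (8) holds by Theorems 1 and 2. Then $g_k\ge ce_k$, and (10) gives geometric convergence.

(b) Put $r_i=\|Q_{k+1}x_i\|=w_i^k\|u_i^k\|$ and $\hat r_i=\|\hat Q_{k+1}x_i\|$. By (3), $\sum_i\|u_i^k\|(\hat r_i-r_i)\ge0$. Therefore

$$f(Q_{k+1})\le\sum_i(\|u_i^k\|-1)(\hat r_i-r_i)\le\Big(\sum_i\frac{(r_i-w_i^k)^2}{w_i^k}\Big)^{1/2}\Big(\sum_i\frac{(\hat r_i-r_i)^2}{w_i^k}\Big)^{1/2}.$$

Since $0\le w_i^k-\|Q_kx_i\|\le\eta^k\le w_i^k$, (9) bounds the first sum on the right by $Cg_k$. Lemmas 5 and 7 give $|\hat r_i-r_i|\le r_i\le Cw_i^k$. Hence

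$$f(Q_{k+1})^2\le Cg_k\|Q_{k+1}-\hat Q_{k+1}\|.$$

By Lemma 7 and (10), $g_k\ge ce_k^{7/4}$ for all large $k$. Moreover, $g_k\ge ce_k^{3/2}$ when $k+1$ is in case (a) of Lemma 7.

The first inequality gives $e_k=O(k^{-4/3})$. By (10) and Cauchy–Schwarz, the steps between $k$ and $2k$ have total length at most $C(ke_k)^{1/2}=O(k^{-1/6})$. Summing over dyadic intervals shows that $Q_k\to Q_\infty\in S$.

Since $\Sigma$ is finite, every large index $l$ in case (b) of Lemma 7 has $\hat Q_l=Q_\infty$, and so $\|Q_l-Q_\infty\|\le Ce_l^{1/4}$. Given a large $k$, let $l>k$ be the first such index. By (11), the steps from $k$ to $l-1$ have total length at most $Ce_k^{1/4}$. The next step has length at most $Ce_k^{1/2}$. If there is no such $l$, then (11) applies to all later steps. In both cases $\|Q_k-Q_\infty\|\le Ce_k^{1/4}=O(k^{-1/3})$. ∎

## 5. Worst-Case Examples

One family of data sets, each a basis of $\mathbb R^D$, attains all the exponents above.

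**Theorem 4** *Let $0\le\eta<1$.*

(a) *If $\delta>0$ and $1\le d\le D-2$, there is a basis $\chi$ with a unique minimizer $Q_\star$ such that $\|Q_k-Q_\star\|\ge ck^{-1/2}$ and $f(Q_k)\ge ck^{-2}$ for large $k$. For these $d$, the exponent in (7) cannot be lowered for any $\delta\ge0$.*

(b) *If $\delta=0$ and $2\le d\le D-2$, there is a basis $\chi$ with a unique minimizer $Q_\star$ such that $\|Q_k-Q_\star\|\ge ck^{-1/3}$ and $f(Q_k)\ge ck^{-4/3}$ for large $k$.*

*Proof.* Here $m\ge2$. Take orthonormal vectors $v_1,v_2$. Let $\zeta_2,\dots,\zeta_D$ be the unit vertices of a centered regular simplex in $\{v_1,v_2\}^\perp$. For $0\le\tau<1$, put

$$z_1=v_2,\qquad z_i=-\tau v_2+\sqrt{1-\tau^2}\,\zeta_i\ \ (i\ge2),\qquad y_i=\frac{v_1+\sqrt{m-1}\,z_i}{\sqrt m}.$$

The $z_i$ are affinely independent, so the unit vectors $y_i$ form a basis. Define the data by $\sum_iy_ix_i^T=\rho I$, where $\rho>0$. With $Y(t)=\sum_it_iy_iy_i^T$, we have

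$$Y(t)x_i=\rho t_iy_i,\qquad M(w)^{-1}=\rho^{-2}Y(w).$$

Let $t(s)=(s,\frac{m-s}{D-1},\dots,\frac{m-s}{D-1})$, $s_\star=m\tau/(1+\tau)$ and $\varepsilon=s-s_\star$. The matrix $Y_s=Y(t(s))$ has trace $m$. In an orthonormal basis beginning with $v_1,v_2$,

$$Y_s=\begin{pmatrix}1&a\\a&b\end{pmatrix}\oplus b'I_{D-2},$$

where

$$a=\frac{\sqrt{m-1}}m(1+\tau)\varepsilon,\quad b=\frac{m-1}m\big(s+\tau^2(m-s)\big),\quad b'=\frac{(m-1)(1-\tau^2)(m-s)}{m(D-2)}.$$

For (a), we take $\tau$ near $1/(D-1)$. At that value, $s_\star=m/D$, and $s=s_\star$ gives $b=b'=(m-1)/(D-1)<1$. For (b), we take $\tau=0$. Then $s_\star=0$, and $s=s_\star$ gives $b=0$ and $b'=(m-1)/(D-2)<1$. In both cases $Q_\star=Y_{s_\star}$ belongs to $\mathcal F$.

For $Q\in\mathcal F$ we have $F_0(Q)\ge\sum_i\langle y_i,Qx_i\rangle=\rho m$, with equality exactly when $Q=Y(t)$ for some $t\ge0$. Such a matrix has $\sum_it_i=m$ and $v_1^TQv_1=1$. Since $Q\preceq I$, it satisfies $Qv_1=v_1$, that is, $\sum_it_iz_i=0$. This determines $t$. So $Q_\star$ is the unique minimizer of $F_0$. In (a), a large $\rho$ gives $F_\delta(Q_\star)=F_0(Q_\star)$, so it is also the unique minimizer of $F_\delta$.

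By symmetry in the indices $2,\dots,D$, each $w^k$ is proportional to some $t(s_k)$. We compute one step from $s$ near $s_\star$. Write $\Theta(1)$ for a quantity between two positive constants, which in (a) are uniform for $\tau$ near $1/(D-1)$.

The largest eigenvalue of $Y_s$ is $\lambda=1+\Theta(1)\varepsilon^2$, and the others stay below $1-c$. Its eigenvector is $v=v_1\cos\psi+v_2\sin\psi$, with $\psi=\Theta(1)\varepsilon$. By Lemma 1, the next iterate is

$$Q=\min(I,\theta Y_s)=\theta\Big(I-\Big(1-\frac1{\theta\lambda}\Big)vv^T\Big)Y_s,\qquad\theta=\frac{m-1}{m-\lambda}.$$

Hence $Q=Y_s+O(\varepsilon^2)$, so $\|Q-Q_\star\|\ge c|\varepsilon|$. Its residuals are

$$\|Qx_i\|=\rho\,\theta\,t_i(s)\sqrt{1-\kappa\langle v,y_i\rangle^2},\qquad\kappa=1-(\theta\lambda)^{-2}=\Theta(1)\varepsilon^2.$$

Also $\langle v,y_1\rangle^2-\langle v,y_2\rangle^2=\Theta(1)\varepsilon$. If smoothing is inactive, the ratio $s/(m-s)$ is therefore multiplied by $1-\Theta(1)\varepsilon^3$. The new parameter is

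$$s^+=s-\Theta(1)\,s\,(s-s_\star)^3. \tag{14}$$

(a) The initial unit weights correspond to $s=m/D$. Choose $\tau\ne1/(D-1)$ so close to $1/(D-1)$ that $m/D$ lies in a small interval around $s_\star$, on which $s$ is bounded away from zero and (14) multiplies $\varepsilon$ by a factor in $[1/2,1]$. Choose $\rho$ so large that all residuals exceed $1+\delta$ on this interval.

Smoothing is then never active, and $\varepsilon_{k+1}=\varepsilon_k(1-\Theta(1)\varepsilon_k^2)$ with $\varepsilon_k\ne0$. Thus $\varepsilon_{k+1}^{-2}\le\varepsilon_k^{-2}+C$, and $\|Q_k-Q_\star\|\ge ck^{-1/2}$. The bound on $f$ follows from (7).

Since $f(Q_k)=O(k^{-2})$ by Theorem 3, the exponent four is sharp. We have $F_\delta=F_0$ at $Q_\star$ and at these iterates, so it is sharp for $\delta=0$ as well.

(b) Theorem 3 gives $Q_k\to Q_\star$, so $0<s_k\to0$. For large $k$, smoothing can affect only the first weight, and it can only increase $s_{k+1}$. By (14), $s_{k+1}\ge s_k-Cs_k^4$. Hence $s_{k+1}^{-3}\le s_k^{-3}+C$ and $s_k\ge ck^{-1/3}$. This gives the bound on the iterates, and (7) gives the bound on $f$. ∎

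## 6. Conclusion

Replacing the two-subspace hypothesis by spanning preserves convergence of CIRLS, even without smoothing. For $\delta>0$ it can cost uniqueness or linear convergence, but never both on the same data set. Connectedness of the data restores both and is checked by Gaussian elimination.

The worst-case rate of the iterates is $k^{-1/2}$ for $\delta>0$ and $k^{-1/3}$ for $\delta=0$. These exponents do not depend on the dimension, although the constants depend on the data. For $\delta=0$, we have not determined the best exponent when $d=1$ or $d=D-1$.

## References

[1] Lerman, G., McCoy, M.B., Tropp, J.A. and Zhang, T. (2015) Robust Computation of Linear Models by Convex Relaxation. *Foundations of Computational Mathematics*, **15**, 363-410.

[2] Zhang, T. and Lerman, G. (2014) A Novel M-Estimator for Robust PCA. *Journal of Machine Learning Research*, **15**, 749-808.

[3] Beck, A. (2015) On the Convergence of Alternating Minimization for Convex Programming with Applications to Iteratively Reweighted Least Squares and Decomposition Schemes. *SIAM Journal on Optimization*, **25**, 185-209.

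[4] Bolte, J. and Pauwels, E. (2016) Majorization-Minimization Procedures and Convergence of SQP Methods for Semi-Algebraic and Tame Programs. *Mathematics of Operations Research*, **41**, 442-465.

[5] Garber, D. and Fisher, R. (2022) Local Linear Convergence of Gradient Methods for Subspace Optimization via Strict Complementarity. arXiv:2202.04020.

[6] Sturm, J.F. (2000) Error Bounds for Linear Matrix Inequalities. *SIAM Journal on Optimization*, **10**, 1228-1248.

[7] Lerman, G., Li, K., Maunu, T. and Zhang, T. (2025) Global Convergence of Iteratively Reweighted Least Squares for Robust Subspace Recovery. arXiv:2506.20533.

[8] Luo, X. and Ye, W.Z. (2019) Continuous Iteratively Reweighted Least Squares Algorithm for Solving Linear Models by Convex Relaxation. *Advances in Pure Mathematics*, **9**, 523-533.

[9] Zhou, Z. and So, A.M.-C. (2017) A Unified Approach to Error Bounds for Structured Convex Optimization Problems. *Mathematical Programming*, **165**, 689-728.

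[10] Hoffman, A.J. (1952) On Approximate Solutions of Systems of Linear Inequalities. *Journal of Research of the National Bureau of Standards*, **49**, 263-265.

[11] Oxley, J. (2011) Matroid Theory. 2nd Edition, Oxford University Press, Oxford.

[12] Attouch, H. and Bolte, J. (2009) On the Convergence of the Proximal Algorithm for Nonsmooth Functions Involving Analytic Features. *Mathematical Programming*, **116**, 5-16.

[13] Stewart, G.W. (1989) On Scaled Projections and Pseudoinverses. *Linear Algebra and Its Applications*, **112**, 189-193.

[14] Kuhn, H.W. (1973) A Note on Fermat's Problem. *Mathematical Programming*, **4**, 98-107.

[15] Yu, Y. (2010) Monotonic Convergence of a General Algorithm for Computing Optimal Designs. *The Annals of Statistics*, **38**, 1593-1606.
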